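\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\title{A control functional for importance sampling of It\^o diffusions is convex near its minimiser, but not globally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exit time control functional that arises in importance sampling of an overdamped Langevin diffusion. The main theorem of Lie (arXiv:1603.05900) asserts that this functional is strictly convex on the space of $C^{1,\alpha}$ feedback controls if the terminal cost satisfies a lower bound. That theorem is false. We give an explicit counterexample, and then a short argument showing that the conclusion fails for every choice of data allowed by the hypotheses. We also prove a corrected theorem. On a bounded connected $C^{1,1}$ domain, with bounded drift, bounded nonnegative running cost and $C^2$ terminal cost, the functional is strictly convex on the ball of radius $1/6$ about the optimal control, in a norm of BMO type. The radius does not depend on the dimension or the data, and it cannot be raised to $5/4$. Under the same assumptions, the optimal control is the only stationary point among all bounded feedback controls. Uniqueness of stationary points can fail in a finite-dimensional subspace.
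\end{abstract}

\section{Introduction}

Rare transitions of a molecular system are expensive to observe by direct simulation. One remedy is to add a force that makes them likely, and to correct for the force by reweighting. Hartmann and Sch\"utte \cite{HS} choose the force by gradient descent on a control functional $\phi$, the sum of an expected work and a relative entropy, both accumulated until the system leaves a bounded domain. The behaviour of their method depends on the shape of $\phi$.

The main result of Lie \cite[Theorem 3.14]{Lie16} states that $\phi$ is strictly convex on $C^{1,\alpha}(\overline\Omega;\R^d)$ whenever the data are sufficiently regular and the terminal cost is at least $\sigma^{-1}$, where $\sigma$ is the parameter of the cumulant generating function being estimated. \emph{We do not give a simpler proof of that statement, because it is false.} In this article we disprove it and prove what can be retained. Assumption \ref{asmp} below, which is weaker than the hypotheses of \cite{Lie16}, is in force for all the following results.
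\begin{enumerate}
\item[(a)] For all data and in every dimension, $\phi$ is not convex, or even quasiconvex, on a two-dimensional space of affine gradient fields (Theorem \ref{thm:never}). Example \ref{ex} is a counterexample in closed form.
\item[(b)] The functional is strictly convex on a ball of universal radius about the optimal control, in the norm \eqref{eq:norm}. No lower bound on the terminal cost is required (Theorem \ref{thm:local}).
\item[(c)] On the space of all bounded feedback controls, $\phi$ has exactly one stationary point. It also satisfies a strict convexity inequality if controls are averaged with weights given by their occupation densities (Proposition \ref{prop:global}).
\end{enumerate}

The closest earlier work is Lie's later article \cite{Lie21}. Its Example 4.7 uses Brownian motion with constant drift on an interval to argue that the entropy term alone need not be convex, and our Example \ref{ex} has the same setting. However, \cite[Theorem 4.10(ii)]{Lie21} again asserts strict convexity of the full functional, and Example \ref{ex} contradicts that assertion too. Nonconvexity with respect to feedback controls is a familiar obstacle in the theory of policy gradient methods; see \cite{FGKM} for linear-quadratic problems and \cite{SSZ} for exit time problems. Part (c) applies known ideas from that theory and from convex duality: the performance difference identity \cite{KL,SSZ}, and convexity in the occupation measure \cite{Borkar,FV}. Recent related work includes \cite{BCRW}, on the convex geometry of diffusion laws over a finite horizon, where BMO bounds on feedbacks also appear, and \cite{HJSSW}, on policy iteration for the present problem.

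We are not aware of earlier statements of (a) or (b). Their proofs use classical tools. For (a) we apply Dynkin's formula to two polynomials. For (b) we use Girsanov's theorem, Doob's inequality, a lemma of Garsia \cite{Garsia}, and a simple case of the stability of BMO norms under a change of measure \cite{Kazamaki}. We prove the last two below. No result of \cite{Lie16} or \cite{Lie21} is used.

\section{Overview}

Fix $\varepsilon,\sigma>0$ and put $c:=1/(4\varepsilon\sigma)$. The data consist of a domain $\Omega\subset\R^d$, a starting point $x\in\Omega$, a potential $V$, a running cost $\kappa_r$ and a terminal cost $\kappa_t$.

\begin{assumption}\label{asmp}
The set $\Omega$ is open, bounded, connected and of class $C^{1,1}$. The functions $\nabla V$ and $\kappa_r\ge0$ are bounded and Borel on $\Omega$, and $\kappa_t\in C^2(\overline\Omega)$.
\end{assumption}

\subsection{The stochastic optimal control problem}

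Let $\U$ be the space of bounded Borel maps $\Omega\to\R^d$, identified when they agree almost everywhere. It contains $C^{1,\alpha}(\overline\Omega;\R^d)$. Extend $\nabla V$ and all elements of $\U$ by zero outside $\Omega$. For $u\in\U$, let $P^{u,y}$ and $E^{u,y}$ denote the law and expectation of the weak solution of
\begin{equation}\label{eq:sde}
dX_s=(u-\nabla V)(X_s)\,ds+\sqrt{2\varepsilon}\,dB_s,\qquad X_0=y.
\end{equation}
This is a strong Markov process with generator $\A^u:=\varepsilon\Delta+(u-\nabla V)\cdot\nabla$. Let $\tau$ be its first exit time from $\Omega$. For $h\in\U$ and bounded Borel $f$, write
\[
M^h_s:=\frac1{\sqrt{2\varepsilon}}\int_0^s h(X_r)\cdot dB_r,\qquad
G^uf(y):=E^{u,y}\int_0^\tau f(X_s)\,ds .
\]
The work is $W:=\int_0^\tau\kappa_r(X_s)\,ds+\kappa_t(X_\tau)$. The control functional, denoted $\phi^{\sigma,y}$ in \cite[(2.13)]{Lie16}, is
\begin{equation}\label{eq:phi}
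\phi^y(u):=E^{u,y}\Big[W+\frac{\langle M^u\rangle_\tau}{2\sigma}\Big]
=G^u(\kappa_r+c|u|^2)(y)+E^{u,y}\kappa_t(X_\tau).
\end{equation}
We abbreviate $\phi:=\phi^x$.

We need three standard facts. First, since all drifts are bounded, Girsanov's theorem \cite[\S3.5, \S5.3]{KS} gives
\begin{equation}\label{eq:girsanov}
\frac{dP^{u+h,y}}{dP^{u,y}}\Big|_{\mathcal F_s}=\exp\Big(M^h_s-\tfrac12\langle M^h\rangle_s\Big),\qquad s<\infty .
\end{equation}
Second, It\^o's formula for $y\mapsto e^{\lambda y_1}$, with $\lambda$ large, shows that $T_u:=\sup_yE^{u,y}\tau<\infty$. Markov's inequality and the Markov property then give
\begin{equation}\label{eq:tail}
P^{u,y}(\tau>2kT_u)\le2^{-k},\qquad k\in\mathbb N.
\end{equation}
Third, by \eqref{eq:girsanov}, the finite measure $D\mapsto G^u1_D(x)$ has the same null sets as the occupation measure of $x+\sqrt{2\varepsilon}B$ killed on leaving $\Omega$. The density of the latter is the Green function of the connected set $\Omega$, which is positive. Therefore
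\begin{equation}\label{eq:rho}
G^uf(x)=\int_\Omega f\rho^u\,dy,\qquad\text{with }\rho^u\in L^1(\Omega)\text{ and }\rho^u>0\text{ a.e.}
\end{equation}

\subsection{The associated elliptic equations}

Fix $p>d$, so that $W^{2,p}(\Omega)\subset C^1(\overline\Omega)$. If $f$ and $k\ge0$ are bounded and $g\in C^2(\overline\Omega)$, then the problem $\A^uv-kv=-f$ in $\Omega$, $v=g$ on $\partial\Omega$, has a unique solution in $W^{2,p}(\Omega)$ \cite[Theorem 9.15]{GT}. It\^o's formula is valid for functions in this space \cite[Theorem 2.10.1]{Krylov}. In particular, if $v\in W^{2,p}(\Omega)$ and $\A^uv$ is bounded, we have Dynkin's formula
\begin{equation}\label{eq:dynkin}
E^{u,y}v(X_\tau)=v(y)+G^u(\A^uv)(y).
\end{equation}
It follows that $G^uf$ is the solution for $k=g=0$.

We recall the logarithmic transformation used in \cite{HS}. Let $\psi$ solve $\A^0\psi=\sigma\kappa_r\psi$ with boundary values $e^{-\sigma\kappa_t}$. By It\^o's formula, $\psi(y)=E^{0,y}e^{-\sigma W}>0$. Hence
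\[
F:=-\sigma^{-1}\log\psi\in W^{2,p}(\Omega),\qquad u^*:=-\frac{\nabla F}{2c}\in\U .
\]
The chain rule gives $\A^0F+\kappa_r=c|u^*|^2$, and therefore
\[
\A^uF+\kappa_r+c|u|^2=c|u-u^*|^2 .
\]
Since $F=\kappa_t$ on $\partial\Omega$, formula \eqref{eq:dynkin} yields
\begin{equation}\label{eq:gap}
\phi^y(u)=F(y)+c\,G^u|u-u^*|^2(y).
\end{equation}
Thus $u^*$ is the unique minimiser of $\phi$ on $\U$.

\section{Variations of the control functional}

We first show that global convexity fails. We then compute the second variation and identify a region in which it is positive.

\subsection{Failure of global convexity}

\begin{example}\label{ex}
Take $\Omega=(-1,1)$, $x=0$, $V=0$ and $\varepsilon=\sigma=\frac12$, so that $c=1$. Let $\kappa_r\equiv k\ge0$ and $\kappa_t\equiv3>\sigma^{-1}$. All hypotheses of \cite[Theorem 3.14]{Lie16} hold. For a constant control $a\ne0$ we have $X_s=as+B_s$. Optional stopping of $e^{-2aX_s}$ and of $X_s-as$ gives $\tanh a=E^{a,0}X_\tau=aE^{a,0}\tau$. Also $E^{0,0}\tau=1$. Hence
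\begin{equation}\label{eq:example}
\phi(a)=3+(k+a^2)\frac{\tanh a}{a},\qquad\phi(0)=3+k .
\end{equation}
For $k=4$ this gives
\[
\phi(-2)=\phi(2)=3+4\tanh2<7=\phi(0),
\]
so $\phi$ is not convex.
\end{example}

No additional hypothesis on the data can restore convexity. Two controls that drive the process out quickly, in opposite directions, may have an average that confines it.

\begin{theorem}\label{thm:never}
Under Assumption \ref{asmp}, the span of the gradient fields $e_1$ and $z(y):=y-x$ contains controls $u^+$ and $u^-$ with
\[
\phi\Big(\frac{u^++u^-}{2}\Big)>\max\{\phi(u^+),\phi(u^-)\}.
\]
In particular, $\phi$ is neither convex nor quasiconvex on $C^{1,\alpha}(\overline\Omega;\R^d)$.
\end{theorem}

\begin{proof}
Let $r:=\operatorname{dist}(x,\partial\Omega)$, $R:=\sup_\Omega|z|$ and $\beta:=\|\nabla V\|_\infty$. For $t>4\beta$, put
\[
u:=-\frac{t}{2R}\,z,\qquad u^\pm:=u\pm te_1 .
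\]
We have $\A^{u^\pm}(\pm z_1)\ge t/2-\beta\ge t/4$, so \eqref{eq:dynkin} gives $E^{u^\pm,x}\tau\le4R/t$. Since $|u^\pm|\le3t/2$, it follows that $\phi(u^\pm)=O(t)$ as $t\to\infty$.

On the other hand, $u\cdot\nabla|z|^4\le0$. Thus $\A^u|z|^4\le C|z|^2$, where $C:=4\varepsilon(d+2)+4\beta R$ does not depend on $t$. Now \eqref{eq:dynkin} gives $r^4\le C\,G^u|z|^2(x)$, and so
\[
\phi(u)\ge\frac{c\,r^4}{4R^2C}\,t^2-\|\kappa_t\|_\infty .
\]
The claim follows on taking $t$ large.
\end{proof}

\subsection{The second variation}

\begin{lemma}\label{lem:second}
The functional $\phi$ is smooth on every finite-dimensional affine subspace of $\U$. So is $u\mapsto G^uf(x)$, for bounded Borel $f$. For $u,h\in\U$, write $\xi:=u-u^*$ and $M:=M^h$. Then $\Phi(u;h,h):=\frac{d^2}{dt^2}\phi(u+th)|_{t=0}$ is given by
\begin{equation}\label{eq:second}
\Phi(u;h,h)=c\,E^{u,x}\int_0^\tau\Big(2|h|^2+4M_s\,\xi\cdot h+|\xi|^2\big(M_s^2-\langle M\rangle_s\big)\Big)ds ,
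\end{equation}
where $h$ and $\xi$ are evaluated at $X_s$.
\end{lemma}

\begin{proof}
By \eqref{eq:girsanov},
\begin{equation}\label{eq:reweight}
G^{u+th}f(x)=\int_0^\infty E^{u,x}\Big[1_{\{s<\tau\}}f(X_s)\,e^{tM_s-t^2\langle M\rangle_s/2}\Big]ds .
\end{equation}
Choose $L$ with $\langle M\rangle_s\le Ls$. For complex $t$ with $|t|\le\delta$, the exponential is bounded in modulus by $e^{\delta|M_s|+\delta^2Ls/2}$. Since $E^{u,x}e^{2\delta|M_s|}\le2e^{2\delta^2Ls}$, the Cauchy--Schwarz inequality gives
\[
E^{u,x}\Big[1_{\{s<\tau\}}e^{\delta|M_s|+\delta^2Ls/2}\Big]\le\sqrt2\,P^{u,x}(\tau>s)^{1/2}e^{3\delta^2Ls/2}.
\]
By \eqref{eq:tail}, this is integrable in $s$ for small $\delta$. Hence the right-hand side of \eqref{eq:reweight} is holomorphic near $t=0$ and may be differentiated under the integrals. For several directions $h_i$ the same argument applies, with $\sum_i|M^{h_i}_s|$ in place of $|M_s|$ and with other constants.

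Finally, \eqref{eq:gap} gives
\[
\phi(u+th)=F(x)+c\,G^{u+th}\big(|\xi|^2+2t\,\xi\cdot h+t^2|h|^2\big)(x).
\]
Inserting \eqref{eq:reweight} and differentiating twice proves \eqref{eq:second}.
\end{proof}

\paragraph{Remark on the error in \cite{Lie16}.}
In \cite[Lemma 3.12]{Lie16}, the first variation is differentiated as though $M^h$ were a path functional independent of $u$. But $B$ is recovered from the path through \eqref{eq:sde}, so replacing $u$ by $u+t\zeta$ replaces $M^h$ by $M^h-t\langle M^h,M^\zeta\rangle$. The second variation obtained there consequently lacks the term
\[
-E^{u,x}\Big[\Big(W+\frac{\langle M^u\rangle_\tau}{2\sigma}\Big)\langle M^h\rangle_\tau\Big].
\]
The omission is easy to detect. Adding a constant to $\kappa_t$ cannot affect a second derivative of $\phi$, yet it changes the formula in \cite{Lie16}. Separately, \cite[Lemma 3.2]{Lie16} claims that $\tau$ has exponential moments of all orders. For Brownian motion on $(-1,1)$, however, $Ee^{\lambda\tau}=\infty$ when $\lambda\ge\pi^2/8$.

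\subsection{Two estimates for a BMO norm}

For $u\in\U$, define a norm on $\U$ by
\begin{equation}\label{eq:norm}
\|\xi\|_u^2:=\sup_{y\in\Omega}E^{u,y}\langle M^\xi\rangle_\tau=\frac1{2\varepsilon}\sup_{y\in\Omega}G^u|\xi|^2(y).
\end{equation}
By the strong Markov property, it controls the BMO norm of $M^\xi$ stopped at $\tau$. The next result is a form of Garsia's lemma \cite{Garsia}.

\begin{lemma}\label{lem:garsia}
Let $u,\xi\in\U$, and let $Y$ be a continuous, adapted, nondecreasing process with $Y_0=0$. Then
\[
E^{u,x}\int_0^\tau Y_s\,d\langle M^\xi\rangle_s\le\|\xi\|_u^2\,E^{u,x}Y_\tau .
\]
\end{lemma}

\begin{proof}
Write $A:=\langle M^\xi\rangle$ and $S_\lambda:=\tau\wedge\inf\{s:Y_s\ge\lambda\}$. Then
\[
\int_0^\tau Y_s\,dA_s=\int_0^\infty(A_\tau-A_{S_\lambda})\,d\lambda .
\]
By the strong Markov property,
\[
E^{u,x}[A_\tau-A_{S_\lambda}]\le\|\xi\|_u^2\,P^{u,x}(S_\lambda<\tau)\le\|\xi\|_u^2\,P^{u,x}(Y_\tau\ge\lambda).
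\]
Integrate over $\lambda$.
\end{proof}

The second estimate replaces the norm $\|\cdot\|_u$ by one that does not depend on $u$.

\begin{lemma}\label{lem:compare}
Let $u\in\U$, $\xi:=u-u^*$ and $m:=\|\xi\|_{u^*}^2$. Then $\|\xi\|_u^2\le2(e^m-1)$.
\end{lemma}

\begin{proof}
The function $w:=(2\varepsilon)^{-1}G^{u^*}|\xi|^2$ belongs to $W^{2,p}(\Omega)$, vanishes on $\partial\Omega$, and satisfies $0\le w\le m$. Since $\A^u=\A^{u^*}+\xi\cdot\nabla$, completing the square gives
\[
\A^ue^{-w}=e^{-w}\Big(\frac{|\xi|^2}{2\varepsilon}-\xi\cdot\nabla w+\varepsilon|\nabla w|^2\Big)\ge e^{-m}\frac{|\xi|^2}{4\varepsilon}.
\]
By \eqref{eq:dynkin}, for every $y\in\Omega$,
\[
\tfrac12e^{-m}E^{u,y}\langle M^\xi\rangle_\tau\le1-e^{-w(y)}\le1-e^{-m}.\qedhere
\]
\end{proof}

\subsection{Strict convexity near the optimal control}

We can now prove the corrected theorem. The set
\[
\N:=\{u\in\U:\|u-u^*\|_{u^*}\le1/6\}
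\]
is convex. It contains every $u$ with $\|u-u^*\|_\infty^2\le\varepsilon/(18T_{u^*})$.

\begin{theorem}\label{thm:local}
Suppose that Assumption \ref{asmp} holds. If $u\in\U$ satisfies
\begin{equation}\label{eq:near}
\sup_{y\in\Omega}\big(\phi^y(u)-F(y)\big)\le\frac1{32\sigma},
\end{equation}
then
\begin{equation}\label{eq:coercive}
\Phi(u;h,h)\ge\frac3{32\sigma}\,E^{u,x}\langle M^h\rangle_\tau>0\qquad\text{for all }0\ne h\in\U .
\end{equation}
Every $u\in\N$ satisfies \eqref{eq:near}. Consequently $\phi$ is strictly convex on $\N$, and in particular on $\N\cap C^{1,\alpha}(\overline\Omega;\R^d)$.
\end{theorem}

\begin{proof}
Let $\xi:=u-u^*$. By \eqref{eq:gap}, condition \eqref{eq:near} says exactly that $\|\xi\|_u^2\le1/16$. Put $M:=M^h$ and define $H,Q\ge0$ by
\[
H^2:=E^{u,x}\langle M\rangle_\tau,\qquad Q^2:=E^{u,x}\int_0^\tau M_s^2\,d\langle M^\xi\rangle_s .
\]
By \eqref{eq:rho}, $H>0$. Apply Lemma \ref{lem:garsia} first to $Y_s=\sup_{r\le s}M_r^2$, for which Doob's inequality gives $E^{u,x}Y_\tau\le4H^2$, and then to $Y=\langle M\rangle$. We obtain
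\[
Q\le\frac H2,\qquad E^{u,x}\int_0^\tau\langle M\rangle_s\,d\langle M^\xi\rangle_s\le\frac{H^2}{16}.
\]
Since $2\sigma c=1/(2\varepsilon)$, formula \eqref{eq:second} and the Cauchy--Schwarz inequality give
\[
2\sigma\,\Phi(u;h,h)\ge2H^2-4QH+Q^2-\frac{H^2}{16}.
\]
The right-hand side decreases in $Q$ on $[0,H/2]$ and equals $3H^2/16$ at $Q=H/2$. This proves \eqref{eq:coercive}.

If $u\in\N$, then Lemma \ref{lem:compare} gives
\[
\|\xi\|_u^2\le2(e^{1/36}-1)\le\frac2{35}<\frac1{16}.
\]
Thus $\phi$ has positive second derivative along every nondegenerate segment in $\N$.
\end{proof}

\paragraph{Remark on the radius.}
The constant $1/6$ cannot be replaced by $5/4$. Take $k=0$ in Example \ref{ex}. Then $u^*=0$ and $E^{0,y}\tau=1-y^2$, so a constant control $a$ has $\|a\|_{u^*}=|a|$. By \eqref{eq:example},
\[
\phi''(a)=\frac{2(1-a\tanh a)}{\cosh^2a},
\]
which is negative at $a=5/4$.

\subsection{Properties that hold globally}

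Call $u\in\U$ \emph{stationary} if $\frac d{dt}\phi(u+th)|_{t=0}=0$ for every $h\in C_c^\infty(\Omega;\R^d)$.

\begin{proposition}\label{prop:global}
Suppose that Assumption \ref{asmp} holds.
\begin{enumerate}
\item[(i)] The only stationary control in $\U$ is $u^*$.
\item[(ii)] Let $u_0\ne u_1$ belong to $\U$ and let $0<\theta<1$. Put $m_0:=(1-\theta)\rho^{u_0}$, $m_1:=\theta\rho^{u_1}$ and $u_\theta:=(m_0u_0+m_1u_1)/(m_0+m_1)\in\U$. Then
\[
(1-\theta)\phi(u_0)+\theta\phi(u_1)-\phi(u_\theta)=c\int_\Omega\frac{m_0m_1}{m_0+m_1}\,|u_0-u_1|^2\,dy>0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Given $u\in\U$, let $v\in W^{2,p}(\Omega)$ solve $\A^uv+\kappa_r+c|u|^2=0$ with boundary values $\kappa_t$. By \eqref{eq:dynkin}, $v(x)=\phi(u)$. The field $g_u:=2cu+\nabla v$ is bounded, and
\[
\A^{u+h}v+\kappa_r+c|u+h|^2=g_u\cdot h+c|h|^2 .
\]
Another application of \eqref{eq:dynkin} gives the performance difference identity
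\begin{equation}\label{eq:difference}
\phi(u+h)-\phi(u)=\int_\Omega\big(g_u\cdot h+c|h|^2\big)\rho^{u+h}\,dy .
\end{equation}

(i) By \eqref{eq:difference} and the continuity of $t\mapsto G^{u+th}f(x)$ from Lemma \ref{lem:second}, the first variation at $u$ along $h$ is $\int_\Omega g_u\cdot h\,\rho^u\,dy$. If $u$ is stationary, then $g_u=0$ almost everywhere, by \eqref{eq:rho}. In that case \eqref{eq:difference} shows that $u$ minimises $\phi$, so $u=u^*$. Conversely, the minimiser $u^*$ is stationary.

(ii) Apply \eqref{eq:difference} with $u=u_\theta$ and $h=u_i-u_\theta$ for $i=0,1$, and add the two identities with weights $1-\theta$ and $\theta$. The terms containing $g_{u_\theta}$ cancel, because $\sum_im_i(u_i-u_\theta)=0$. What remains is $c\int_\Omega\sum_im_i|u_i-u_\theta|^2\,dy$, which equals the stated integral.
\end{proof}

\section{Restriction to a finite-dimensional subspace}

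In computations one fixes linearly independent fields $\varphi_1,\dots,\varphi_n\in\U$, sets $u^a:=\sum_ia_i\varphi_i$, and minimises $\widehat\phi(a):=\phi(u^a)$ over $a\in\R^n$. The idealised descent method is the flow $\dot a=-\nabla\widehat\phi(a)$.

It is asserted in \cite[Theorem 4.4]{Lie16} that $\widehat\phi$ has a unique stationary point. This also fails. In Example \ref{ex} with $k=4$, take $n=1$ and $\varphi_1\equiv1$, the gradient of $y\mapsto y+2$. Then $\widehat\phi$ is smooth and even, tends to infinity as $|a|\to\infty$, and is not minimal at $0$. It therefore has at least two global minimisers, and a further stationary point at $0$. The following local statement is valid.

\begin{corollary}
Suppose that Assumption \ref{asmp} holds, and let $N:=\{a\in\R^n:u^a\in\N\}$. Then $N$ contains at most one stationary point of $\widehat\phi$. If it contains such a point $a_\infty$, there exists $\gamma>0$ such that the flow satisfies
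\[
|a(t)-a_\infty|\le e^{-\gamma t}|a(0)-a_\infty|,\qquad t\ge0,
\]
whenever the closed Euclidean ball with centre $a_\infty$ and radius $|a(0)-a_\infty|$ lies in $N$.
\end{corollary}

\begin{proof}
The set $N$ is compact and convex. The Hessian of $\widehat\phi$ is continuous by Lemma \ref{lem:second}, and positive definite on $N$ by Theorem \ref{thm:local}. Hence it is bounded below on $N$ by $\gamma I$ for some $\gamma>0$, and
\[
(a-a')\cdot\big(\nabla\widehat\phi(a)-\nabla\widehat\phi(a')\big)\ge\gamma|a-a'|^2,\qquad a,a'\in N .
\]
This proves uniqueness. It also shows that $\frac d{dt}|a-a_\infty|^2\le-2\gamma|a-a_\infty|^2$ while $a(t)\in N$. The flow therefore stays in the ball, and the estimate follows.
\end{proof}

\section{Conclusion}

The global convexity theorem of \cite{Lie16} fails for every choice of data satisfying its hypotheses. Under Assumption \ref{asmp}, its conclusion does hold on the ball of radius $1/6$ about the optimal control in the norm $\|\cdot\|_{u^*}$, and the optimal control is the only stationary point in $\U$. For gradient descent in a fixed finite-dimensional subspace we obtain only a local guarantee. Example \ref{ex} shows that the restricted problem may have several minimisers.

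\end{document}
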